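# Exact Worst-Case Guarantees for Bi-Level Pricing with Personalized Bundle Offers

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A seller with limited inventories posts public full prices and may then offer each arriving consumer one discounted bundle. Arrivals are adversarial. Consumers maximize utility, and their valuations are arbitrary except that no product adds more value than a known choke price. We ask how close the seller can come to a fluid clairvoyant benchmark that also chooses both levels of prices.

**Methodology:** We combine exponential bid prices with one random markup shared by all products, and we construct matching hard instances.

**Academic and Practical Relevance:** Existing tight guarantees concern welfare, a single product, or prices chosen after the consumer is seen. Revenue guarantees for public prices and general valuations have been known only up to constant factors or worse.

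**Results:** Suppose that every product has $b$ units and that full prices can be reset between consumers. On arrival, the seller learns a consumer's valuation distribution and, with probability $\eta$, her realized valuation. For $s>0$, consider clairvoyant revenue minus $s$ times the seller's revenue, divided by the value of the inventory at choke prices. Its minimax value over catalogs of all sizes is exactly
$$a+(1-a)\Big(1+\frac{s}{b(1-a)}\Big)^{-b},\qquad a=(1-s\eta)_+^{1/\eta}.$$
This holds under every discount cap when $\eta=0$, where $a=e^{-s}$, and under an explicit, sufficiently loose cap when $\eta>0$. Replacing full prices by arbitrary public menus does not improve it.

**Managerial Implications:** With large inventories, minimax regret is 49.8% of inventory value when only purchase propensities are known, and no bundle offers are needed to attain it. Exact predictions with deep discounts reduce it to 36.8%.

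*Key words:* pricing and revenue management, bundling, personalization, minimax regret, online algorithms

## 1. Introduction

Online sellers often set prices at two levels. Full prices are public and are fixed before the next shopper is known. A personalized bundle discount comes afterward, and it must compete with everything that the shopper could buy at full price. Low full prices attract shoppers whom the seller cannot predict, but they limit what can be charged to those it can. Both kinds of sale use inventory that later shoppers may value more.

Ettl et al. (2020) formulated this bi-level problem and compared an inventory-balancing heuristic with a clairvoyant who chooses full prices as well as bundle offers. Their bound depends on the realized purchase propensities and on both price trajectories, and it has no matching impossibility result. This leaves open what the best policy can guarantee and how much of that guarantee is due to personalization. We answer both questions for utility-maximizing consumers with known choke prices, subject to the condition on the discount cap stated below.

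### 1.1. Contributions

1. **One algorithm for both levels of pricing.** Theorem 1 gives a guarantee for arbitrary substitutes and complements, unequal inventories and unequal choke prices. It does not depend on the number of products or on bundle sizes, and it needs no forecast.

2. **The exact minimax value at every inventory level.** Theorem 2 shows that the guarantee is optimal when inventories are equal, prices can be reset between consumers, and the catalog may be large. The impossibility result covers randomized policies, fixed arrival sequences, and arbitrary public menus of bundles and lotteries. Corollary 1 converts it into an exact competitive ratio.

3. **The worst-case value of personalization.** Knowing each consumer's propensities and offering her one bundle does not improve the minimax value. Learning her valuation with probability $\eta$ improves it by an amount that we give in closed form.

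For $\eta>0$, the algorithm needs a discount cap that does not bind. For ordinary regret, a cap of $1-1/e$ always suffices. Under a tighter cap, our results place the minimax value between the formulas for $\eta$ and for $0$, and we do not determine it.

### 1.2. Literature Review

Two streams of work are closest to ours. The first is online allocation under adversarial arrivals. Karp et al. (1990) and Kalyanasundaram and Pruhs (2000) obtained the ratio $1-1/e$ for matching, and Golrezaei et al. (2014) extended it to personalized assortments. Ball and Queyranne (2009) solved the problem of one product with several fares. Ma and Simchi-Levi (2020) found tight large-inventory ratios for many products with several prices. In their model each consumer buys one product, and all prices are chosen after she is seen.

For buyers of bundles, Bartal et al. (2003), Awerbuch et al. (2003), Balcan et al. (2008), Chakraborty et al. (2013) and Azar et al. (2025) give revenue or profit guarantees up to constant factors or worse. Huang and Kim (2019) and Tan et al. (2020) obtain sharp constants for welfare. Our exponential bid prices and their accounting come from this stream (see also Buchbinder et al. 2007). For $\eta=1$ and $s\ge1$, our guarantee is essentially the familiar welfare analysis.

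The second stream is robust pricing without inventory constraints. Bergemann and Schlag (2008) showed that a log-uniform price attains the minimax regret $1/e$ for one product. Eren and Maglaras (2010) treat the ratio criterion, and Koçyiğit et al. (2022) extend the regret result to additive valuations. The idea of integrating demand along a line of price vectors appears in Balcan et al. (2008) and Chawla et al. (2019).

Our hard instance uses product-space partitions in the style of Feige (1998), together with random retirement of products. Kapralov et al. (2013) used such a combination to prove computational hardness for online welfare. We also use the representation of a menu as a random posted price, which goes back to Myerson (1981). To our knowledge, the exact minimax revenue guarantee with limited inventories and general valuations is new even without personalized offers.

## 2. Problem Setting and Model Formulation

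Product $i$ has $b_i$ units, which are not replenished, and a known *choke price* $R_i>0$. For a vector $q$, write $q(S)=\sum_{i\in S}q_i$. The *inventory value* is $W=\sum_i b_iR_i$.

A consumer buys at most one unit of each product. Her valuation is any set function with
$$v(\emptyset)=0,\qquad v(S\cup\{i\})-v(S)\le R_i\quad\text{for all }S,i. \tag{1}$$
An *arrival sequence* is fixed in advance and hidden from the seller. It specifies at most $K$ consumers in each period and a distribution of valuations for each consumer. Valuations are drawn independently. A consumer's distribution determines her propensity to buy each basket under each offer.

### 2.1. Online Formulation

Fix a discount cap $\epsilon\in[0,1]$ and a probability $\eta\in[0,1]$. Each period proceeds as follows.

1. The seller posts nonnegative full prices $\bar p$, using only past observations and its own randomness.
2. When a consumer arrives, the seller sees her distribution. Independently, with probability $\eta$, she is *identified*, and the seller also sees her valuation.
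3. The seller may offer one in-stock bundle $S$ at a price $p_S$ with $(1-\epsilon)\bar p(S)\le p_S\le\bar p(S)$.
4. The consumer maximizes value minus payment. She may buy any in-stock products at full price, with or without the offer. If indifferent, she accepts the offer. Other ties are broken arbitrarily.

The case $\eta=0$ is the information structure of Ettl et al. (2020). Unlike them, we require utility maximization and allow continuous prices. We write $\mathrm{ALG}$ for the seller's expected revenue.

### 2.2. Challenges

Three difficulties arise. First, complementarity prevents a product-by-product analysis, because one price affects the demand for every other product. Second, the same full prices must earn revenue from unidentified consumers and serve as the outside option of identified ones. Third, a sharp impossibility result at small inventories must exploit stock-outs, although a fixed sequence cannot react to what a randomized seller has sold.

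### 2.3. Clairvoyant Formulation

The Clairvoyant knows the arrival sequence and chooses full prices and bundle offers. As in the linear program of Ettl et al. (2020), its inventory constraints need only hold in expectation. Let $\mathrm{OPT}$ be the supremum of its expected revenue.

Our guarantee holds against a larger class of benchmarks. A *plan* assigns each consumer a basket and a payment, as a possibly random function of her own valuation. The payment is at most her value for the basket, and the expected sales $d_i$ of each product satisfy $d_i\le b_i$. Let $\mathrm{Rev}$ be the plan's expected revenue. Every Clairvoyant solution is a plan.

For $s>0$, define the *minimax $s$-regret* by
$$\mathcal R_b(s)=\sup_{\text{catalogs}}\ \inf_{\text{policies}}\ \sup_{\text{sequences}}\frac{\mathrm{OPT}-s\,\mathrm{ALG}}{W},$$
where $K=1$ and every product has $b$ units. The case $s=1$ is ordinary regret. Varying $s$ will give competitive ratios.

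## 3. Approximation Algorithm

Fix $s>0$ and define
$$a=(1-s\eta)_+^{1/\eta},\qquad \sigma=\frac{s}{1-a},\qquad \kappa_b(s)=a+(1-a)\Big(1+\frac\sigma b\Big)^{-b}. \tag{2}$$
If $s\eta<1$, also define
$$z(\theta)=(1-s\eta\theta)^{(1-\eta)/\eta}\quad(0\le\theta\le1),\qquad \zeta=z(1),$$
so that $a=(1-s\eta)\zeta$. At $\eta=0$ these expressions mean $z(\theta)=e^{-s\theta}$ and $a=\zeta=e^{-s}$. If $s\eta\ge1$, put $z\equiv1$ and $\zeta=0$. In every case $a\le z(\theta)\le1$.

### 3.1. Common Markup Algorithm

Assume that $b_i\ge K$, and let $\gamma_i=(1+\sigma K/b_i)^{1/K}$. If $k_i$ units of product $i$ have been sold when a period starts, its *bid price* and *floor price* for that period are
$$\pi_i=R_i\,\gamma_i^{\,k_i-(b_i-K+1)},\qquad g_i=\pi_i+a(R_i-\pi_i).$$
A product is *open* if at least $K$ units remain, or equivalently if $\pi_i<R_i$. Every other product has $g_i\ge R_i$.

**Upper-Level Full Prices.** In each period, draw a fresh uniform $\theta\in[0,1]$. For every open product, post
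$$\bar p_i=\pi_i+z(\theta)(R_i-\pi_i). \tag{3}$$
Price all other products above their choke prices.

**Lower-Level Bundle Offers.** Make no offer to an unidentified consumer. For a consumer with valuation $v$, let
$$u(q)=\max\{v(S)-q(S): S\text{ is a set of open products}\}.$$
If she is identified, offer a set $S$ attaining $u(g)$ at the price
$$p_S=v(S)-u(\bar p). \tag{4}$$
She is thus offered what she would buy at the floor prices, and she keeps exactly the utility that full prices would give her.

Because all products share the markup in (3), the price vector stays on one line segment. Along that segment, the utility from any valuation is a convex function of one variable.

### 3.2. Performance of the Common Markup Algorithm

Let $\kappa^{(i)}=a+(1-a)\gamma_i^{-(b_i-K+1)}$, which is the initial value of $g_i/R_i$. It equals $\kappa_{b_i}(s)$ when $K=1$. As $b_i/K\to\infty$, it tends to $\kappa_\infty(s)=a+(1-a)e^{-\sigma}$.

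**Theorem 1.** *Suppose that $\eta=0$ or $\epsilon\ge1-\min_i\kappa^{(i)}$. Then the Common Markup Algorithm is feasible. For every arrival sequence and every plan,*
$$s\,\mathrm{ALG}\ \ge\ \mathrm{Rev}-\sum_i\kappa^{(i)}R_i\,d_i .$$

For the converse, we give the seller more power. A *menu policy* posts, in place of full prices, any finite menu of priced lotteries over in-stock baskets, including the free empty basket. Its personalized bundle may have any nonnegative price. The consumer chooses one menu entry, with or without the bundle. Every policy of Section 2.1 is a menu policy.

**Theorem 2.** *Fix $b\ge1$, $s>0$, $\eta\in[0,1]$ and $\delta_0>0$. There is a catalog with $b$ units of each product on which every menu policy has a fixed arrival sequence, with $K=1$ and monotone valuations, such that*
$$\mathrm{OPT}-s\,\mathrm{ALG}\ \ge\ (\kappa_b(s)-\delta_0)\,W .$$
*Consequently, if $\eta=0$ or $\epsilon\ge1-\kappa_b(s)$, then*
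$$\mathcal R_b(s)=\kappa_b(s).$$

The consumers in Theorem 2 have complementarities. For large inventories these are not needed.

**Proposition 1.** *The first statement of Theorem 2 holds with unit-demand consumers if $\kappa_b(s)$ is replaced by $\kappa_\infty(s)$.*

A competitive ratio requires some lower bound on the benchmark's prices. Call a plan a *$\beta$-plan* if $\mathrm{Rev}\ge\beta\sum_iR_id_i$. Such a plan collects, on average, at least a fraction $\beta$ of the choke prices of what it sells.

**Corollary 1.** *Let $K=1$, let all inventories equal $b$, and suppose that $\eta=0$ or $\epsilon=1$. For $\beta\in(0,1)$, the supremum of the ratios $\mathrm{ALG}/\mathrm{Rev}$ that can be guaranteed over all catalogs, sequences and $\beta$-plans is*
$$\rho_b(\beta)=\sup_{s>0}\frac{\beta-\kappa_b(s)}{s\beta}.$$

All proofs are in Appendix A.

## 4. Comparisons

Table 1 evaluates (2) at $s=1$.

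| | $\eta=0$ | $\eta=1/4$ | $\eta=1/2$ | $\eta=3/4$ | $\eta=1$ |
|---|---|---|---|---|---|
| $b=1$ | 0.613 | 0.594 | 0.571 | 0.543 | 0.500 |
| $b=10$ | 0.513 | 0.491 | 0.465 | 0.432 | 0.386 |
| $b\to\infty$ | 0.498 | 0.475 | 0.448 | 0.415 | 0.368 |

Table 1 **Minimax regret as a fraction of inventory value, under the cap condition of Theorem 2.**

**Two Sources of Loss.** Not knowing the current consumer costs $1/e$ on its own, by Bergemann and Schlag (2008). With large inventories, not knowing the future also costs $1/e$. Compounding these losses would give $1-(1-1/e)^2\approx0.600$, whereas the exact value is $0.498$. The random markup already protects inventory, so bid prices can start at $e^{-\sigma}R_i$ rather than $e^{-1}R_i$.

**Value of Personalization.** At $\eta=0$, the optimal policy ignores propensities and makes no offers. This is a worst-case statement, and it is compatible with gains on particular data. In our hard instance, the seller knows what a consumer will pay but not which category she wants. Accurate predictions remove that obstacle. At $\beta=0.8$ with large inventories, the optimal competitive ratio rises from about $0.39$ at $\eta=0$ to about $0.54$ at $\eta=1$.

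## Appendix A: Proofs of Analytical Results

We prove the main statements first. The four lemmas that they use follow.

**Proof of Theorem 1.** By (1), nobody buys a product priced above its choke price. An open product has enough stock for the whole period, and Lemma 1 shows that the offers respect the cap. Hence the algorithm is feasible.

Call a consumer's payment minus the bid prices of her basket her *margin*. Summing Lemma 1 over consumers gives
$$\mathbb E\sum u(g)\ \le\ s\,\mathrm{ALG}-s\,\mathbb E\sum\pi(\text{basket}). \tag{5}$$

Let $S^*$ be a consumer's basket under the plan. Deleting a product that is not open lowers her value by at most $R_i\le g_i$. Therefore
$$v(S^*)\le u(g)+g(S^*).$$
The basket $S^*$ is independent of the algorithm's state at the start of her period. Also, $g_i$ rises monotonically from $g_i^0=\kappa^{(i)}R_i$ to its final value $g_i^{\rm end}$. Summing over consumers and using $d_i\le b_i$ gives
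$$\mathrm{Rev}\le\mathbb E\sum u(g)+\sum_i d_ig_i^0+\sum_ib_i\,\mathbb E[g_i^{\rm end}-g_i^0]. \tag{6}$$

Suppose that $j\le K$ units of product $i$ are sold in a period. By convexity, $\gamma_i^j-1\le(j/K)(\gamma_i^K-1)=j\sigma/b_i$. Thus $b_ig_i$ rises by
$$b_i(1-a)\pi_i(\gamma_i^j-1)\le s\,j\,\pi_i .$$
The last sum in (6) is therefore at most $s\,\mathbb E\sum\pi(\text{basket})$. Combining this with (5) proves the theorem. ∎

**Proof of Theorem 2.** We construct a random arrival sequence that does not depend on the policy. It suffices to prove the inequality in expectation over this sequence. The final equality then follows from Theorem 1.

*Step 1: The instance.* Take integers $M$ and $m>bM$, and let $T=m^2$ and $N=m^T$. We will let $m\to\infty$ and then $M\to\infty$.

There are $M$ categories. Category $j$ has the $N$ products $(j,\omega)$ with $\omega\in[m]^T$. Each product has choke price 1 and $b$ units, so $W=bMN$.

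Draw $q_1^*,\dots,q_T^*$ independently and uniformly from $[m]$. For each phase $r\le T$ and each $q\in[m]$, define
$$B_{j,r,q}=\{(j,\omega):\ \omega_r=q,\ \ \omega_{r'}\ne q^*_{r'}\text{ for all }r'<r\}.$$
This set has $Nw_r$ products, where $w_r=\frac1m(1-\frac1m)^{r-1}$. Call $B_{j,r,q_r^*}$ *planted*. The planted sets are pairwise disjoint.

Let $P_y$ denote a Poisson variable with mean $y$, and define
$$\ell(y)=\mathbb E(P_y-b)_+,\qquad c(y)=\ell'(y)=\Pr(P_y\ge b).$$
The function $\ell$ is convex. Let $\tau$ be geometric, with $\Pr(\tau=r)=w_r$ for all $r\ge1$, and put
$$y_r=\frac{br}{\sigma m},\qquad \pi_r=\mathbb E[c(y_\tau)\mid\tau>r]\in(0,1).$$

Phase $r$ has $bM$ consumers, one per period. For each of them, draw an independent copy of the variable $Z$ in Lemma 2 and set $V=\pi_r+(1-\pi_r)Z$. The number $V$ is part of the arrival sequence. Her valuation is random only through a uniform category $J\in[M]$:
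$$v(S)=Nw_r\,(V-x(S))_+,\qquad x(S)=\min_{q\in[m]}\frac{|B_{J,r,q}\setminus S|}{Nw_r}. \tag{7}$$
This valuation is monotone and satisfies (1).

*Step 2: The Clairvoyant.* For each consumer, the Clairvoyant prices every product in the current planted sets just below $V$ and all other products above 1. She then buys the planted set of her category. Each product of a planted set has expected sales $b$. Hence $\mathrm{OPT}\ge\mathrm{Rev}:=\sum Nw_rV$, where the sum is over consumers.

As $m\to\infty$, the variable $y_\tau$ converges in distribution to an exponential variable $Y$ with mean $b/\sigma$. Let $Y'$ be an independent copy of $Y$. The variable $P_Y$ is geometric, and $P_{Y+Y'}$ is a sum of two independent copies of it. This gives
$$\lambda:=\mathbb E\,c(Y)=\Big(1+\frac\sigma b\Big)^{-b},\qquad \chi:=\mathbb E\,c(Y+Y')=\lambda\Big(1+\frac{b\sigma}{b+\sigma}\Big).$$
We have $\sum_{r\le T}w_r\to1$. Since $\tau$ is memoryless, we also have $\sum_{r\le T}w_r\pi_r\to\chi$. The values $V$ are independent and bounded, and $\max_r w_r\to0$. By Lemma 2, therefore,
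$$\mathrm{Rev}/W\ \to\ \beta_s:=\chi+(1-\chi)(a+s\zeta) \tag{8}$$
in probability and in mean.

*Step 3: Decomposing the seller's revenue.* Call a consumer *served* if her final basket has $x<V$. Assign to each served consumer a set that attains the minimum in (7). Define
$$G=\text{payment}+Nw_r(x-\pi_r)\mathbf 1\{\text{served}\}.$$
Let $H_i$ be the number of served consumers whose assigned set contains product $i$. At most $b$ of them receive it. The total number of missing products, $\sum_{\text{served}}Nw_rx$, is therefore at least $\sum_i(H_i-b)_+$. It follows that
$$\text{revenue}\ \le\ \sum G+\Big[\sum_{\text{served}}Nw_r\pi_r-\sum_i(H_i-b)_+\Big]. \tag{9}$$

*Step 4: The first term of (9).* Apply Lemma 3 to each consumer, conditional on the past, the current sets, the posted menu and her category. We must bound $\mathbb E\sum Nw_r\delta$, where $\delta$ is defined in that lemma. Note that $\sum Nw_r\le W$, summing over all consumers.

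An offer to an unidentified consumer is independent of her category. If it contains at most $\sqrt M\,Nw_r$ products, then $\delta$ has conditional mean at most $1/\sqrt M$. Such offers contribute at most $W/\sqrt M$.

A larger offer, if accepted, consumes more than $\sqrt M\,Nw_r$ of the $W$ units in stock. Since $\delta\le1$, larger offers also contribute at most $W/\sqrt M$. Taking $h=M^{-1/4}$ in Lemma 3 gives
$$\frac1W\,\mathbb E\sum G\ \le\ \zeta\sum_{r\le T}w_r(1-\pi_r)+3M^{-1/4}. \tag{10}$$

*Step 5: The second term of (9).* The index $q_r^*$ is independent of everything that happens through the end of phase $r$. A consumer is therefore assigned a planted set with probability at most $1/m$. Such consumers contribute at most $W/m$ to the expectation of the first sum in the bracket.

Apply Lemma 4 to the remaining served consumers in each category. The expected bracket, divided by $W$, is at most
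$$\frac1b\,\mathbb E[y_\tau c(y_\tau)-\ell(y_\tau)]+O(1/m),$$
where the constant depends only on $b$ and $M$.

The function $yc(y)-\ell(y)$ is continuous and lies between $0$ and $y-\ell(y)\le b$. We may therefore replace $y_\tau$ by $Y$ in the limit. The gamma density of $Y+Y'$ gives $\mathbb E[Yc(Y)]=b\chi/\sigma$, and integration by parts gives $\mathbb E\,\ell(Y)=b\lambda/\sigma$. Together with (10), this yields
$$\limsup_{m\to\infty}\ \frac{\mathbb E\,\mathrm{ALG}}W\le\alpha_s+3M^{-1/4},\qquad \alpha_s:=\zeta(1-\chi)+\frac{\chi-\lambda}\sigma. \tag{11}$$
Finally, $s/\sigma=1-a$, so
$$\beta_s-s\alpha_s=\chi+(1-\chi)a-(1-a)(\chi-\lambda)=a+(1-a)\lambda. \tag{12}$$
The right side is $\kappa_b(s)$. Taking $M$ and then $m$ large completes the proof. ∎

**Proof of Proposition 1.** Take $M$ categories of $N$ products, each with choke price 1 and $b$ units. There are $N$ phases of $bM$ consumers. After each phase, one uniformly random active product retires from each category.

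Put $\lambda=e^{-\sigma}$. In the phase with $k$ active products per category, let $\pi=\min\{1,\lceil\lambda N\rceil/k\}$. Each consumer has a uniform category and unit demand for its active products, at the value $V=\pi+(1-\pi)Z$. The Clairvoyant sells the products that are about to retire. As $N\to\infty$, the average of $\pi$ over phases tends to $\chi=\lambda(1+\sigma)$, so (8) holds with this $\chi$.

These valuations have the form (7) with singleton sets, and every served consumer has $x=0$. The seller's revenue is therefore $\sum G+\sum_{\text{served}}\pi$. Step 4 bounds the first sum as before.

Given the history, a served consumer's assigned product is among the last $\lceil\lambda N\rceil$ of its category to retire with probability $\pi$. Those products have $bM\lceil\lambda N\rceil$ units in total, which bounds the expectation of the second sum. Since $\lambda=(\chi-\lambda)/\sigma$, both (11) and (12) hold, with $N\to\infty$ in place of $m\to\infty$. ∎

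**Proof of Corollary 1.** For a $\beta$-plan, Theorem 1 gives $s\,\mathrm{ALG}\ge(1-\kappa_b(s)/\beta)\mathrm{Rev}$. Thus every ratio below $\rho_b(\beta)$ can be guaranteed.

For the converse, we first check that $\beta_s$ in (8) takes every value in $(0,1)$. It tends to 1 as $s\to0$ and to 0 as $s\to\infty$. It is continuous in $s$ except when $\eta=s=1$. At that point, any constant $Z\equiv\zeta\in[0,1]$ satisfies the conclusions of Lemma 2, which are the only facts about $Z$ and $\zeta$ used for (8)–(12). These choices fill the jump.

Suppose that a ratio $\rho$ can be guaranteed, and choose an instance with $\beta<\beta_s<1$. By (8), the plan of Step 2 is a $\beta$-plan with probability tending to one. Hence (11) gives $\rho\beta_s\le\alpha_s$, and (12) gives
$$\rho\le\frac{\beta_s-\kappa_b(s)}{s\beta_s}\le\rho_b(\beta_s).$$
The function $\rho_b$ is convex in $1/\beta$. It is at most 1, because $\kappa_b(s)\ge a\ge1-s$. It is therefore continuous on $(0,1)$. Letting $\beta_s$ decrease to $\beta$ completes the proof. ∎

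**Lemma 1.** *Under the assumptions of Theorem 1, every offer (4) that the algorithm makes respects the cap. For every state at the start of a period and every valuation, $s\,\mathbb E[\text{margin}]\ge u(g)$, where the expectation is over $\theta$ and identification.*

*Proof of Lemma 1.* Let $f(z)=u(\pi+z(R-\pi))$ for $z\in[0,1]$. This function is convex, piecewise linear and nonincreasing. We have $f(a)=u(g)$, and (1) gives $f(1)=0$. Let $S$ attain $u(g)$, and put $\mu=(R-\pi)(S)$.

Since $\bar p\ge g$ on open products,
$$v(S)-\bar p(S)\le u(\bar p)\le u(g)=v(S)-g(S).$$
Thus $g(S)\le p_S\le\bar p(S)$. Offers are made only if $\eta>0$. In that case $g_i\ge\kappa^{(i)}R_i\ge(1-\epsilon)\bar p_i$ on open products, so the cap is respected.

An identified consumer obtains $u(\bar p)$ from the offer alone, so she accepts it. Any products that she adds have nonnegative margin. Her margin is therefore at least
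$$p_S-\pi(S)=f(a)+a\mu-f(z),\qquad z=z(\theta).$$
An unidentified consumer buys some optimal basket $D$. Her margin is $z(R-\pi)(D)\ge0$, which equals $-zf'(z)$ wherever $f$ is differentiable.

If $s\eta\ge1$, then $a=0$ and $z=1$, so $s\,\mathbb E[\text{margin}]\ge s\eta f(0)\ge f(0)$.

Otherwise, $(1-s\eta\theta)z'(\theta)=-s(1-\eta)z(\theta)$. Hence, for almost every $\theta$,
$$\frac{d}{d\theta}\big[(1-s\eta\theta)f(z(\theta))\big]=-s\eta f(z)-s(1-\eta)zf'(z),$$
where the last term is absent if $\eta=1$. Integrating over $[0,1]$ and using $f(1)=0$ gives
$$s\,\mathbb E[\text{margin}]\ge s\eta\,(f(a)+a\mu)+(1-s\eta)f(\zeta).$$
The basket $S$ shows that $f(\zeta)\ge f(a)-(\zeta-a)\mu$. Since $(1-s\eta)(\zeta-a)=s\eta a$, the terms in $\mu$ cancel and $f(a)$ remains. ∎

**Lemma 2.** *There is a random variable $Z\in[0,1]$ with $\mathbb EZ=a+s\zeta$ such that, for all $q\in[0,\infty]$,*
$$\phi(q):=\mathbb E\big[(1-\eta)\,q\,\mathbf 1\{q\le Z\}+\eta\min\{Z,q\}\big]\le\zeta .$$

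*Proof of Lemma 2.* If $s\eta\ge1$, take $Z\equiv0$. If $\eta=1$ and $s<1$, take $Z\equiv1$. In the remaining cases, let
$$\Pr(Z\ge q)=\min\{1,(\zeta/q)^{1/(1-\eta)}\},\qquad 0<q\le1 .$$
Then $\phi(q)=q$ for $q\le\zeta$. Differentiation gives $\phi'=0$ on $(\zeta,1)$. For $q>1$ we have $\phi(q)\le\phi(1)=\zeta$.

If $\eta=0$, integration gives $\mathbb EZ=\zeta(1+s)=a+s\zeta$. If $\eta>0$, then $\Pr(Z=1)=a$, so $\phi(1)=\zeta$ reads $(1-\eta)a+\eta\,\mathbb EZ=\zeta$. Thus $\mathbb EZ=a+(\zeta-a)/\eta=a+s\zeta$. ∎

**Lemma 3.** *Fix $\pi\in[0,1]$, $h>0$, a public menu, and a family of sets $B_q$ of common size $B$. Draw $V=\pi+(1-\pi)Z$ and identification independently. Consider a consumer with valuation $B(V-x(S))_+$, where $x(S)=\min_q|B_q\setminus S|/B$.*

*If she is unidentified and accepts a personalized bundle $S'$, let $\delta=\min\{1,|S'\cap\bigcup_qB_q|/B\}$. Otherwise let $\delta=0$. Then, however the offer is chosen, $G=\text{payment}+B(x-\pi)\mathbf 1\{x<V\}$ satisfies*
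$$\mathbb EG/B\ \le\ (1-\pi)\zeta+h+\mathbb E\delta/h .$$

*Proof of Lemma 3.* Divide all values and payments by $B$. For $y\ge0$, let $U(y)$ be the best utility available from the menu alone when $V$ is replaced by $y$. This function is nonnegative, nondecreasing, convex and 1-Lipschitz. Hence
$$U(y)=U(0)+\mathbb E_L(y-L)_+$$
for a random variable $L\in[0,\infty]$ whose distribution function is the right derivative of $U$. Take $L$ independent of everything else.

Condition on $V$, identification, the offer and her choice, so that only the chosen lottery remains random. Let $\xi=\Pr(x<V)$. Her expected utility is at least $U(V)$, so
$$\mathbb EG\le(V-\pi)\xi-U(V)\le(V-\pi)\xi-\mathbb E_L(V-L)_+ . \tag{13}$$
If she is identified, use $\xi\le1$ to bound (13) by $\mathbb E_L\min\{V,L\}-\pi$.

Suppose that she is unidentified. At the value $V+h$, her choice would give utility at least $U(V)+h\xi$. Deleting the personalized bundle from that choice leaves a menu entry. The deletion raises $x$ by at most $\delta$ and does not raise the payment. Therefore
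$$h\xi\le U(V+h)-U(V)+\delta\le h\,{\Pr}_L(L\le V+h)+\delta .$$
Thus (13) is at most $\mathbb E_L[(\min\{V,L\}-\pi)\mathbf 1\{L\le V+h\}]+\delta/h$.

Put $L'=\max\{L-h,\pi\}$. Then $\min\{V,L\}\le\min\{V,L'\}+h$. Since $V\ge\pi$, the events $L\le V+h$ and $L'\le V$ coincide. Removing the conditioning gives
$$\mathbb EG\le\mathbb E\big[(1-\eta)(L'-\pi)\mathbf 1\{L'\le V\}+\eta(\min\{V,L'\}-\pi)\big]+h+\mathbb E\delta/h .$$
If $\pi=1$, the first expectation is zero. Otherwise it equals $(1-\pi)\,\mathbb E\,\phi\big((L'-\pi)/(1-\pi)\big)$, which is at most $(1-\pi)\zeta$ by Lemma 2. ∎

**Lemma 4.** *In the instance of Theorem 2, fix a category $j$ and any realization of the whole selling process. Let $A_r$ count the served consumers of category $j$ in phase $r$ whose assigned sets are not planted. Then*
$$\sum_{r\le T}w_r\pi_rA_r-\frac1N\sum_\omega(H_{(j,\omega)}-b)_+\ \le\ \mathbb E[y_\tau c(y_\tau)-\ell(y_\tau)]+\frac{b^3M^2m}{(m-1)^2}.$$

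*Proof of Lemma 4.* The realization is fixed, and the only randomness in this proof is a uniform choice of $\omega$. Extend $q^*$ arbitrarily beyond $T$, and extend $\omega$ by independent uniform coordinates. Put $A_r=0$ for $r>T$. The first index $\tau$ with $\omega_\tau=q^*_\tau$ then has the geometric distribution of Step 1.

Condition on $\tau$. The coordinates $\omega_r$ with $r<\tau$ are independent and uniform on $[m]\setminus\{q_r^*\}$. For $r<\tau$, let $X_r$ count the consumers assigned $B_{j,r,\omega_r}$, with $X_r=0$ if $r>T$. These variables are independent nonnegative integers, with means
$$p_r=\frac{A_r}{m-1}\le\frac{bM}{m-1}\le1 .$$
Their sum $X$ is at most $H_{(j,\omega)}$ and has mean $\Lambda_\tau=\sum_{r<\tau}p_r$.

For a concave function $\psi$ and an integer $k\ge0$, we have $\psi(t+k)\le\psi(t)+k(\psi(t+1)-\psi(t))$. Replacing the $X_r$ one at a time by Bernoulli variables with the same means can therefore only increase $\mathbb E\min\{X,b\}$.

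By Le Cam (1960), a sum of independent Bernoulli variables with means $p_r$ is within total variation distance $\sum p_r^2$ of the Poisson variable with the same mean. Since $(X-b)_+=X-\min\{X,b\}$, we obtain
$$\mathbb E[(X-b)_+\mid\tau]\ \ge\ \ell(\Lambda_\tau)-b\,\tau\Big(\frac{bM}{m-1}\Big)^2 .$$

Convexity gives $\ell(\Lambda_\tau)\ge\ell(y_\tau)+c(y_\tau)(\Lambda_\tau-y_\tau)$. Moreover, $\Pr(\tau>r)=(m-1)w_r$, so
$$\mathbb E[c(y_\tau)\Lambda_\tau]=\sum_{r\le T}p_r\Pr(\tau>r)\,\pi_r=\sum_{r\le T}w_r\pi_rA_r .$$
Averaging over $\tau$ and using $\mathbb E\tau=m$ proves the lemma. ∎
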